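# Subset Selection with Dynamic Partition Matroid Constraints and Constant Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

This study concerns the maximization of a monotone submodular function on $n$ elements under partition matroid constraints whose thresholds rise and fall over time. With $k$ constraints, the known guarantee for adapting by Pareto optimization is an approximation ratio of at most $1/k$. We show that when the solution may change only in proportion to the thresholds, the best possible ratio is $1/2$, up to an arbitrarily small $\varepsilon$. For any $k$, a deterministic polynomial-time algorithm maintains the ratio $1/2-\varepsilon$ while replacing an amortized constant number of elements per unit of threshold change. The ratio $1/2+\varepsilon$ requires $\Omega(n^\varepsilon)$ replacements per unit, even with unlimited computation and all changes known in advance. A second, randomized algorithm maintains $1/2-\varepsilon$ with a number of evaluations proportional to the size of the changes.

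## 1 Introduction

Coverage, sensor placement, influence maximization and welfare maximization all have submodular objectives. When the candidates fall into groups with separate budgets, the feasible sets form a partition matroid. The static monotone problem is well understood. Greedy selection achieves the ratio $1/2$ (Fisher, Nemhauser, and Wolsey 1978). The optimal polynomial-time ratio is $1-1/e$ (Calinescu et al. 2011), and it can be approached with a nearly linear number of evaluations (Ene and Nguyen 2019).

When budgets are revised, solving the problem again has two costs. It takes new evaluations, and it may replace a large part of a solution that is already in use. The number of elements added or removed is called the *recourse*. An algorithm adapts well if both costs are proportional to the size of the revision.

Pareto optimization has been studied for this purpose. Roostapour et al. (2019) analyze the POMC algorithm of Qian et al. (2017) under one changing budget, and Wigney and Neumann (2026) treat several tasks with one budget each. Do and Neumann (2021) consider $k$ simultaneous thresholds $d_1,\dots,d_k$. With $d=\sum_i d_i$ and $\bar d=\min_i d_i$, they show that POMC regains its guarantee in $O((\bar d^*-\bar d)d^*n)$ expected evaluations, where stars mark the new values. That guarantee is $1-(1-1/d)^{\bar d}\le 1/k$. This leaves open what ratio can be kept by cheap adaptation when there are many constraints.

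A related literature fixes the constraint and inserts or deletes elements. Evaluation counts in that model are studied by Lattanzi et al. (2020), Chen and Peng (2022) and Banihashem et al. (2026). For insertions under a cardinality constraint, the best ratio with constant recourse is $2/3$ (Dütting et al. 2025), or $2-\sqrt2$ with polynomially many evaluations (Fu, Zhang, and Tao 2026). The closest work is by Dütting et al. (2026), who also allow deletions. They obtain $1/2-\varepsilon$ with constant recourse for one cardinality constraint, and $1/4-\varepsilon$ with logarithmic recourse for matroids. These bounds are per element update, and the direct simulation of one unit of threshold change inserts or deletes a copy of a whole group. Buchbinder, Naor, and Wajc (2025) bound recourse relative to that of an offline solution, which may itself be large.

In this work, we prove three results for monotone submodular functions. The upper bounds hold for every $k$ and are amortized per unit of threshold change.

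- The ratio $1/2-\varepsilon$ can be maintained deterministically, in polynomial time, with recourse depending only on $\varepsilon$ (Theorem 1). This is the main result.
- The same ratio can be maintained in expectation with logarithmic recourse and $O(\beta\varepsilon^{-2}\log^2(n/\varepsilon))$ evaluations, where $\beta$ bounds the ratio of a group's size to its threshold (Theorem 2).
- The ratio $1/2+\varepsilon$ forces recourse $\Omega(n^\varepsilon)$ on any sequence of solutions, however it is computed (Theorem 3).

Section 2 defines the problem and the algorithms. Section 3 analyzes them, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Problem Formulation and Algorithms

Let $V$ have $n\ge2$ elements. We write $f(Z\mid Y)=f(Z\cup Y)-f(Y)$, and $w(T)=\sum_{s\in T}w_s$ for a vector $w$. Throughout, $0<\varepsilon<1/2$.

**Definition 1.** A function $f:2^V\to\mathbb R_{\ge0}$ is *monotone submodular* if $f(v\mid Y)\ge f(v\mid Y')\ge0$ for all $Y\subseteq Y'\subseteq V$ and $v\in V$.

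We access $f$ by evaluations and assume $f(\emptyset)=0$ without loss of generality. The quantity $f(Z\mid Y)$ is non-increasing in $Y$, and monotone and subadditive in $Z$.

**Definition 2.** Given a partition $B_1,\dots,B_k$ of $V$ and integer thresholds $D=(d_1,\dots,d_k)$ with $0\le d_i\le|B_i|$, a set $X$ is *feasible* if $|X\cap B_i|\le d_i$ for all $i$. The largest value of a feasible set is denoted by $\mathrm{opt}$.

**Definition 3.** In the *dynamic problem*, the thresholds start at zero and undergo $\Delta$ *unit changes*, each altering one $d_i$ by $\pm1$. After the $t$-th change, the algorithm outputs a feasible set $X_t$. Its *recourse* is $\sum_t|X_t\triangle X_{t-1}|$, where $X_0=\emptyset$.

A change from $D$ to an arbitrary $D^*$ counts as $\|D^*-D\|_1$ unit changes.

We represent the threshold $d_i$ by $d_i$ *slots*. Each such slot $s$ has the option set $A_s=B_i$. An increase creates a new slot, and a decrease kills the newest live slot of that part. An *assignment* $x$ picks an element $x_s\in A_s$ for each slot, with repetitions allowed. We write $x(T)=\{x_s:s\in T\}$ and define

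$$m_s(Y)=\max_{v\in A_s}f(v\mid Y),\qquad \rho(T\mid Y)=\max_x f(x(T)\mid Y).$$

Both are non-increasing in $Y$, and $\rho$ is non-decreasing in $T$. Any assignment of live slots is feasible, and the set $I$ of all live slots has $\rho(I\mid\emptyset)=\mathrm{opt}$.

A *greedy pass from $Y$* visits some slots in a given order. Each slot takes an option of largest marginal value over $Y$ and the earlier choices. This marginal value is its *gain* $g_s$. For every subset $T$ and every prefix $P$ of the visited slots,

$$f(x(T)\mid Y)\ge g(T),\qquad \rho(P\mid Y)\le 2g(P). \tag{1}$$

The first inequality follows by adding the elements of $x(T)$ in order. For the second, put $Y'=Y\cup x(P)$. Then $\rho(P\mid Y)\le f(Y'\mid Y)+\sum_{s\in P}m_s(Y')\le2g(P)$.

**Definition 4.** A set $U$ of slots is *$\lambda$-dense over $Y$* if $\rho(T\mid Y)\ge\lambda|T|$ for all $T\subseteq U$.

### 2.1 LIGHT algorithm

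A greedy pass handles increases by appending slots. Decreases are harder, because the death of an early, valuable slot can invalidate every later choice. LIGHT therefore places slots of low value first. Where many slots compete for the same value, it shares that value among them. New slots wait unassigned until enough of them could be useful.

The parameters are

$$\eta=1/\lceil 74/\varepsilon\rceil,\qquad C=2(6/\eta)^{1/\eta},\qquad \delta=\eta/(17C).$$

The algorithm stores a list of *blocks* of slots $H_1,H_2,\dots$ and sets $\emptyset=Y_0\subseteq Y_1\subseteq\cdots$. The last of these sets is called $Y$. Each block has a *label*, which is an integer power of 4, and labels are non-decreasing along the list. A slot $s$ in a block has the block's label $\lambda_s$, an element $x_s$ and a weight $w_s$. Dead slots remain in their blocks, so the sets $Y_b$ may be infeasible. They serve only to certify quality.

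Let $L$ and $N$ be the live and dead slots in blocks, and let $W$ be the waiting slots. Two subroutines are specified in Lemmas 1 and 2. SPARSE either certifies density or finds a set of slots with low total value. SETTLE assigns at least half of such a set so that no slot has a large weight.

**Algorithm 1: LIGHT, response to a unit change**

1. Add a new slot to $W$. A killed slot is discarded if it is waiting, and otherwise moves from $L$ to $N$.
2. Make a trial greedy pass from $Y$ over $W$, recording only the gains $g_s$.
3. For each power $\lambda$ of 4, let $L_\lambda$ and $N_\lambda$ be the slots of $L$ and $N$ with label at least $\lambda$. Let $W_\lambda=\{s\in W:g_s\ge\lambda\}$.
4. If $|N_\lambda|+|W_\lambda|\le\delta|L_\lambda|$ for all $\lambda$, output $X=x(L)$ and stop.
5. Otherwise take the largest violating $\lambda$. Set $U\leftarrow L_\lambda\cup W_\lambda$ and remove $W_\lambda$ from $W$. Delete all blocks with label at least $\lambda$, together with their sets $Y_b$. Set $\lambda\leftarrow\lambda/4$.
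6. While $U\ne\emptyset$:
   - Open an empty block $H$ with label $\lambda$.
   - While $U\neq\emptyset$ and SPARSE$(U,Y,4\lambda)$ returns a set $S$, compute $(G,x,w,Z)\leftarrow$ SETTLE$(S,Y,16\lambda)$, move $G$ from $U$ to $H$, and set $Y\leftarrow Y\cup Z$.
   - If $H\ne\emptyset$, append it to the list with the current $Y$. Set $\lambda\leftarrow4\lambda$.
7. Go to step 2.

We call steps 5 and 6 a *rebuild*.

### 2.2 SAMPLE algorithm

SAMPLE saves evaluations by using a fixed schedule. It combines the logarithmic method of Bentley and Saxe (1980), sampling against large gains (Zhang, Tatti, and Gionis 2022), and subsampling of candidates (Mirzasoleiman et al. 2015). Layered rebuilding is also used for element updates by Lattanzi et al. (2020) and Dütting et al. (2026).

Given $\beta\ge1$, let $q=\lceil4/\varepsilon\rceil$ and $J=\lceil\log_2n\rceil$. Let $h$ be the least odd integer with $h\ge8\ln(2nJq)$. A new slot of part $i$ draws $\lceil q\beta\rceil$ independent uniform elements of $B_i$, and keeps them permanently as its option set. Slots are stored in layers $J,\dots,0$, where they remain after death until the layer is emptied.

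**Algorithm 2: SAMPLE, response to the $t$-th unit change**

1. Empty every layer $j$ with $2^j\mid t$.
2. For each such $j$ in decreasing order, let $U$ be the live slots outside the higher layers. Let $Y$ be the elements of all slots in the higher layers. While $|U|>q(2^j-1)$, perform a *trial*:
   - Draw $h$ independent uniform slots from $U$, and let $\theta$ be the median of their values $m_s(Y)$.
   - Draw one more uniform slot $s$. Accept it if $m_s(Y)\le\theta$, and otherwise accept it with probability $\theta/m_s(Y)$.
   - If $s$ is accepted, move it from $U$ to layer $j$, assign it a best option, and add that option to $Y$.
3. Output the elements of the live slots.

## 3 Runtime and Recourse Analysis

We begin with the subroutines of LIGHT. The first uses the approachability argument of Blackwell (1956), and resembles iterated peeling for densest subsets (Chekuri, Quanrud, and Torres 2022).

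**Lemma 1 (SPARSE).** *Given $U\neq\emptyset$, $Y$ and $\lambda>0$, one can in polynomial time either certify that $U$ is $\lambda$-dense over $Y$, or return a nonempty $S\subseteq U$ with $\rho(S\mid Y)\le4\lambda|S|$.*

*Proof.* Let $u=|U|$ and start with $y=0\in\mathbb R^U$. Perform $\tau=4u^3$ rounds. In each round, sort the slots by non-increasing $y_s$ and make a greedy pass from $Y$. If some prefix $P$ has $g(P)<2\lambda|P|$, return it, which is correct by (1).

Otherwise put $e_s=2\lambda-\min\{g_s,2\lambda u\}$ and update $y_s\leftarrow\max\{0,y_s+e_s\}$. Every prefix has $e(P)\le0$, since a single capped gain already contributes $2\lambda u\ge 2\lambda|P|$. Before the update, $y$ is a non-negative combination of indicator vectors of prefixes, so $\langle y,e\rangle\le0$. Hence $\|y\|^2$ grows by at most $\|e\|^2\le4\lambda^2u^3$.

If all rounds finish, then $\|y\|\le\lambda\tau$. Also, $y_s$ is at least $2\lambda\tau$ minus the total gain of $s$ over all rounds. So every slot has average gain at least $\lambda$. Averaging the first inequality of (1) gives $\rho(T\mid Y)\ge\lambda|T|$ for all $T\subseteq U$. ∎

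The second subroutine is a local search on shared weights. Concave potentials of this kind were used for dynamic submodular cover by Gupta and Levin (2020).

**Lemma 2 (SETTLE).** *Let $S\ne\emptyset$, $\mu>0$ and $\rho(S\mid Y)\le\mu|S|$. One can find in polynomial time a set $G\subseteq S$ with $|G|\ge|S|/2$, an assignment $x$, weights $w_s\in[0,C\mu]$ for $s\in G$, and a set $Z\supseteq x(G)$ such that*

- *(a) $f(x(T)\mid Y)\ge w(T)$ for all $T\subseteq G$;*
- *(b) $m_s(Y\cup Z)\le(1+\eta)w_s+\eta\mu$ for all $s\in G$;*
- *(c) $f(Z\mid Y)\le w(G)+2\eta\mu|G|$.*

*Proof.* For an assignment $x$ of $S$, the function $T\mapsto f(x(T)\mid Y)$ is monotone submodular. It defines the polymatroid

$$P_x=\{w\in\mathbb R^S_{\ge0}:\ w(T)\le f(x(T)\mid Y)\text{ for all }T\subseteq S\}.$$

We use two classical facts.

- For any vector $c\ge0$, all maximal points of $\{w\in P_x:w\le c\}$ have the same coordinate sum (Edmonds 1970).
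- There is a point $w\in P_x$, the lexicographically optimal base, whose constraint is tight on every set $\{s:w_s\le\theta\}$. It can be computed in polynomial time by submodular function minimization (Fujishige 1980; Grötschel, Lovász, and Schrijver 1981).

From now on, $w$ is this base for the current $x$. It maximizes the concave function $\Psi(w)=\sum_s\ln(w_s+\mu)$ over $P_x$. Indeed, the gradient of $\Psi$ at $w$ is a non-negative combination of indicator vectors of the tight sets above. Since $w(S)\le\mu|S|$, concavity gives

$$|S|\ln\mu\le\Psi(w)\le|S|\ln(2\mu).$$

For $0\le i\le1/\eta$, put $\theta_i=2\mu(6/\eta)^i$ and $S_i=\{s:w_s\le\theta_i\}$. Start from any assignment. While there are $i<1/\eta$, $s\in S_i$ and $v\in A_s$ with

$$f(v\mid Y\cup x(S_{i+1}))>w':=(1+\eta)w_s+\eta\mu,$$

reassign $s$ to $v$ and recompute $w$.

We claim that each move raises the maximum of $\Psi$ by at least $\eta/4$. Let $x'$ be the new assignment, and consider two vectors.

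- The vector $p$ equals $w$ on $S_{i+1}\setminus\{s\}$, equals $w'$ at $s$, and is zero elsewhere. It lies in $P_{x'}$ by the choice of $v$ and submodularity.
- The vector $p'$ equals $w$, except that $p'_s=0$. It also lies in $P_{x'}$.

Extend $p$ to a maximal point $r\in P_{x'}$ below the coordinatewise maximum of $p$ and $p'$. By the first fact, $r(S)\ge p'(S)$. Thus $r=p$ on $S_{i+1}$. Outside $S_{i+1}$ we have $r\le w$, and the total decrease there is at most $w'\le2\theta_i$.

Those outside coordinates stay above $\theta_{i+1}-2\theta_i\ge4\theta_i/\eta$. So their decrease lowers $\Psi$ by at most $\eta/2$. The coordinate $s$ raises $\Psi$ by $\ln(1+\eta)\ge3\eta/4$. This proves the claim, and the search stops after $O(|S|/\eta)$ moves.

At termination, choose $i<1/\eta$ with $w(S_{i+1}\setminus S_i)\le\eta\mu|S|$, which exists by averaging. Put $G=S_i$ and $Z=x(S_{i+1})$. Fewer than half of the weights exceed $2\mu$, so $|G|\ge|S|/2$. The weights in $G$ are at most $\theta_i\le C\mu$. Property (a) holds because $w\in P_x$, and (b) is the stopping condition. Finally, $S_{i+1}$ is tight, so $f(Z\mid Y)=w(S_{i+1})\le w(G)+2\eta\mu|G|$. ∎

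A block is a union of sets produced by SETTLE with $\mu=16\lambda$. Adding up Lemma 2 over these sets shows that every block $H_b$ satisfies $x(H_b)\subseteq Y_b$ and

$$f(x(T)\mid Y_{b-1})\ge w(T)\quad\text{for all }T\subseteq H_b, \tag{2}$$

$$m_s(Y_b)\le(1+\eta)w_s+16\eta\lambda_s,\qquad w_s\le16C\lambda_s\quad\text{for all }s\in H_b, \tag{3}$$

$$f(Y_b\mid Y_{b-1})\le w(H_b)+32\eta\,\lambda(H_b). \tag{4}$$

We call the list *valid* if its labels are non-decreasing and each block $H_b$, with label $\lambda$, is $\lambda$-dense over $Y_{b-1}$. The next lemma shows that merging any number of blocks loses only a constant factor in density. This is why a slot that has stopped waiting never has to wait again.

**Lemma 3.** *In a valid list, let $T$ be any set of slots from the blocks after position $a\ge0$. Then*

$$f(x(T)\mid Y_a)\ge w(T)\qquad\text{and}\qquad\rho(T\mid Y_a)\ge\lambda(T)/3.$$

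*Proof.* Let $T_b=T\cap H_b$. The first inequality follows by adding the sets $x(T_b)$ in order and applying (2).

For the second, density gives an assignment $z$ such that $Q_b=z(T_b)$ satisfies $f(Q_b\mid Y_{b-1})\ge\lambda(T_b)$ for every $b$. Let $Q_{>b}$ be the union of the later sets. Then

$$\begin{aligned}f(Q_b\cup Q_{>b}\mid Y_{b-1})&\ge f(Q_b\mid Y_{b-1})+f(Q_{>b}\mid Y_b\cup Q_b)\\&\ge f(Q_b\mid Y_{b-1})-f(Q_b\mid Y_b)+f(Q_{>b}\mid Y_b).\end{aligned}$$

By (3), $f(Q_b\mid Y_b)\le(1+\eta)w(T_b)+16\eta\lambda(T_b)$. Summing over $b>a$ gives

$$\rho(T\mid Y_a)\ge(1-16\eta)\lambda(T)-(1+\eta)w(T).$$

The first inequality gives $w(T)\le\rho(T\mid Y_a)$. Therefore $(2+\eta)\rho(T\mid Y_a)\ge(1-16\eta)\lambda(T)$, and $\eta\le1/49$ completes the proof. ∎

These lemmas lead to the main result.

**Theorem 1.** *For every monotone submodular function, partition and sequence of $\Delta$ unit changes, LIGHT outputs after each change a feasible set $X$ with*

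$$f(X)\ge(1/2-\varepsilon)\,\mathrm{opt}.$$

*Its recourse is at most $(1+3/\delta)\Delta=(1/\varepsilon)^{O(1/\varepsilon)}\Delta$. For fixed $\varepsilon$, each change takes time polynomial in $n$ and the bit length of the values of $f$.*

*Proof.* We first show by induction that the list stays valid. Step 1 does not affect validity. Consider a rebuild at label $\lambda$ that keeps the first $a$ blocks, and let $T\subseteq L_\lambda\cup W_\lambda$. Lemma 3 gives

$$\rho(T\mid Y_a)\ge\lambda|T\cap L_\lambda|/3.$$

The pass in step 2 started from a superset of $Y_a$, so (1) gives

$$\rho(T\mid Y_a)\ge\lambda|T\cap W_\lambda|.$$

Together these imply $4\rho(T\mid Y_a)\ge\lambda|T|$. Thus $U$ is $(\lambda/4)$-dense over $Y_a$, as the first block opened requires. The retained labels are at most $\lambda/4$, so the order is preserved. Each later block is opened only after SPARSE has certified the density it needs. Step 6 terminates, because no nonempty set is dense at a value above $f(V)$.

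*Recourse.* A unit change raises $|N|+|W|$ by at most one, and step 1 removes at most one element from the solution. A rebuild lowers $|N|+|W|$ by $|N_\lambda|+|W_\lambda|$. It adds or removes at most

$$2|L_\lambda|+|W_\lambda|\le(3/\delta)(|N_\lambda|+|W_\lambda|)$$

elements. Summing over all rebuilds proves the bound.

*Approximation.* Suppose the algorithm stops in step 4. Multiply the inequality for $\lambda$ by $3\lambda/4$ and sum over all powers of 4. A slot with label $\lambda_s$ contributes exactly $\lambda_s$, and a waiting slot contributes at least $g_s/4$. Hence

$$\lambda(N)+g(W)/4\le\delta\,\lambda(L). \tag{5}$$

Lemma 3 with $a=0$ gives $w(L)\le f(X)$ and $\lambda(L)\le3\,\mathrm{opt}$. Using (1), (3) and (4), and then (5), we obtain

$$\begin{aligned}\mathrm{opt}&\le f(Y)+\sum_{s\in L}m_s(Y)+\rho(W\mid Y)\\
&\le(2+\eta)w(L)+48\eta\lambda(L)+(16C+32\eta)\lambda(N)+2g(W)\\
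&\le(2+\eta)f(X)+(48\eta+17C\delta)\lambda(L)\\
&\le2f(X)+148\eta\,\mathrm{opt}.\end{aligned}$$

So $f(X)\ge(1/2-74\eta)\,\mathrm{opt}\ge(1/2-\varepsilon)\,\mathrm{opt}$.

*Time.* After each change, $|W|\le n$ and $|N|\le\delta n$. Every rebuild lowers $|N|+|W|$, so a change causes $O(n)$ rebuilds.

Let $\gamma$ be the least positive difference between two values of $f$. The first set $S$ returned by SPARSE in a block has $0<\rho(S\mid Y)\le16\lambda n$. So all labels lie between $\gamma/(16n)$ and $f(V)$. The value chosen in step 5 is a label or is within a factor 4 of a positive gain. A rebuild therefore visits polynomially many labels, and it calls SETTLE at most $n$ times. ∎

The recourse bound does not depend on $n$, $k$, the thresholds or the range of $f$. Since LIGHT is deterministic, the changes may depend on its outputs.

One special case is submodular welfare with items that arrive and depart. Each item is a part with threshold 0 or 1, and its elements are the agents who could receive it. Theorem 1 maintains a $(1/2-\varepsilon)$-approximate allocation with an amortized constant number of reassignments.

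We now turn to the number of evaluations. For SAMPLE, the quantities $m_s$ and $\rho$ refer to the sampled option sets. The changes are assumed to be independent of the algorithm's random choices.

**Lemma 4.** *If $|B_i|\le\beta d_i$ for every $i$ with $d_i>0$, then the live slots $I$ satisfy $\mathbb E\,\rho(I\mid\emptyset)\ge(1-1/q)\,\mathrm{opt}$.*

*Proof.* By monotonicity, some optimal set $O$ has $|O\cap B_i|=d_i$ for all $i$. Visit the slots of part $i$ in turn. Each takes the first element of its sample that lies in $O$ and is still free, if there is one.

When $r$ slots remain, including the current one, at least $r$ such elements are free. The current slot then fails with probability at most $(1-r/|B_i|)^{q\beta}\le e^{-rq/d_i}$. The expected number of failures is at most $\sum_{r\ge1}e^{-rq/d_i}\le d_i/q$.

By symmetry, each element of $O$ is taken with probability at least $1-1/q$. Fix an order of $O$. The value of the taken set is at least the sum of its elements' marginal values along this order. Taking expectations proves the lemma. ∎

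**Theorem 2.** *Over $\Delta$ unit changes, SAMPLE uses $O(\Delta\beta\varepsilon^{-2}\log^2(n/\varepsilon))$ expected evaluations and has recourse $O(\Delta\varepsilon^{-1}\log n)$. At every time at which $|B_i|\le\beta d_i$ for all $i$ with $d_i>0$, its output satisfies $\mathbb Ef(X)\ge(1/2-\varepsilon)\,\mathrm{opt}$.*

*Proof.* Layer $J$ is always empty, because $q(2^J-1)\ge n$. When layer $j<J$ is filled, $U$ contains at most $q(2^{j+1}-1)$ slots left over from the last filling of layer $j+1$, and at most $2^j$ newer slots. So $|U|\le3q2^j$. This happens at most $\Delta/2^j$ times, giving at most $3qJ\Delta$ acceptances in total. The recourse is at most twice this number.

The $h+1$ draws of a trial are exchangeable, so the last has value at most $\theta$ with probability at least $1/2$. Hence each acceptance takes at most two trials in expectation. A trial costs $O(hq\beta)$ evaluations, which proves the cost bounds.

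For the approximation, fix a time $t$ and condition on the option sets. The current layer $j$ was filled at time $2^j\lfloor t/2^j\rfloor$, on top of the current higher layers. The current state therefore results from one sequence of trials, whose expected length is at most $2nJ$.

Call a trial *good* if at least a quarter of $U$ has $m_s(Y)\ge\theta$. A trial that is not good has at least half of its $h$ samples in a fixed set containing less than a quarter of $U$. By Hoeffding's inequality, this has probability at most $e^{-h/8}$. So all trials in the sequence are good, except with probability at most $2nJe^{-h/8}\le1/q$.

Consider the modified process that replaces $\theta$ by $\min_{s\in U}m_s(Y)$ whenever a trial is not good. All its trials are good, and it agrees with SAMPLE except with probability $1/q$.

In a trial for layer $j$, condition on the past and on $\theta$. Slot $s\in U$ contributes expected gain $\min\{m_s(Y),\theta\}/|U|$, so the total expected gain is at least $\theta/4$. The change sequence determines which slots of $U$ are dead at time $t$, and there are at most $2^j-1<|U|/q$ of them. They contribute expected gain at most $\theta/q$.

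Let $Y$ be the final set of elements in all layers, and $N$ the dead slots in these layers. Summing over trials gives $\mathbb E\,g(N)\le(4/q)\,\mathbb Ef(Y)$. The accepted slots form a greedy pass that includes every live slot. By (1), $f(X)\ge f(Y)-g(N)$ and $\rho(I\mid\emptyset)\le2f(Y)$. The modified process thus has

$$\mathbb Ef(X)\ge(1/2-2/q)\,\rho(I\mid\emptyset).$$

Returning to SAMPLE loses at most $\rho(I\mid\emptyset)/q$. Averaging over the option sets with Lemma 4 gives the ratio $1/2-4/q\ge1/2-\varepsilon$. ∎

The choice $\beta=\max_i|B_i|$ is valid at all times. If the thresholds stay within constant factors of a common fraction $d/n$ of their parts, we can take $\beta=O(n/d)$. A change of size $r$ then costs $O(nr/d)$ amortized evaluations, up to logarithmic factors. This is an $r/d$ share of a nearly linear restart.

## 4 Limits of Adaptation

The ratio in Theorems 1 and 2 cannot be improved by more computation or by knowledge of the future. The construction uses a triangular coverage pattern of the kind found in online and streaming lower bounds (Kapralov, Post, and Vondrák 2013; Feldman et al. 2020). It is traversed as a tree, as in Chen and Peng (2022). Groups of decreasing size also appear in the recourse bound of Aggarwal (2026). Here the traversal repeats, so the bound also holds for amortized recourse.

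**Theorem 3.** *For all integers $\ell\ge2$ and $R\ge1$, there is an instance with a coverage function, $k\le\ell\cdot\ell!$ parts, $n\le\ell\cdot\ell!\,R^{\ell-1}$ elements and $\Delta\le2\ell\cdot\ell!\,R^{\ell-1}$ unit changes, with the following property. For $\xi>0$, every random sequence of feasible solutions satisfying*

$$\mathbb Ef(X_t)\ge\Big(\frac12+\frac1{2\ell}+\xi\Big)\mathrm{opt}$$

*at all times has expected recourse at least $\xi R^\ell$. In particular, for fixed $\varepsilon$, the ratio $1/2+\varepsilon$ requires recourse $\Omega(n^\varepsilon)$ per unit change.*

*Proof.* For $1\le j\le\ell$, let $p_j=\ell-j+1$, $K_j=R^{\ell-j}$ and $\Sigma_j=[p_j]\times[K_j]$. The first coordinate of a symbol in $\Sigma_j$ is its *color*. The universe is $\Sigma_1\times\dots\times\Sigma_\ell$ with the uniform probability measure.

For each word $u=(c_1,\dots,c_{j-1})$ with $c_i\in[p_i]$, create a part $B_u$ of *depth* $j$. It has one element for each $\sigma\in\Sigma_j$. This element covers the points $z$ such that $z_j=\sigma$ and, for every $i<j$, the color of $z_i$ differs from $c_i$. Let $f(X)$ be the measure covered by $X$. An element of depth $j$ has value at most $1/K_j$.

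The changes are generated by visiting the empty word. A *visit* to a word $u$ of depth $j$ has three steps.

1. Raise the threshold of $B_u$ from 0 to $K_j$.
2. If $j=\ell$, call the present time a *checkpoint*. Otherwise perform $R$ *rounds*, each of which visits $(u,1),\dots,(u,p_j)$.
3. Lower the threshold of $B_u$ to 0.

There are $\nu_j=R^{j-1}\prod_{i<j}p_i$ visits of depth $j$, so $\Delta=2\sum_j\nu_jK_j$. The stated bounds on $k$, $n$ and $\Delta$ follow.

At a checkpoint, the parts with positive threshold are indexed by the prefixes of one word $(c_1,\dots,c_{\ell-1})$. Put $c_\ell=1$. Choosing all symbols of color $c_j$ at each depth $j$ is feasible. It covers each point $z$ at the first $j$ where $z_j$ has color $c_j$, and such a $j$ exists because $p_\ell=1$. Hence $\mathrm{opt}=1$ at every checkpoint.

Fix a deterministic sequence of solutions with recourse $M$, of which $M_j$ occurs in parts of depth $j$. Choose a checkpoint uniformly at random. This amounts to choosing independent uniform rounds $r_j\in[R]$ and colors $c_j\in[p_j]$ for $j<\ell$.

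Let $S_j\subseteq\Sigma_j$ be the symbols selected at depth $j$ at this checkpoint. For $j<\ell$, let $S'_j$ be the symbols selected in the same part at the start of the enclosing round $r_j$. Put $S'_\ell=S_\ell$. Let $X$ and $X'$ be the corresponding sets of elements.

The $R\nu_j$ rounds of depth $j$ are disjoint in time, and the enclosing round is uniform among them. So $\mathbb E|S_j\setminus S'_j|\le M_j/(R\nu_j)$, and

$$\mathbb Ef(X)\le\mathbb Ef(X')+\sum_{j<\ell}\frac{M_j}{R\nu_jK_j}\le\mathbb Ef(X')+\frac M{R^\ell}. \tag{6}$$

To bound $\mathbb Ef(X')$, draw an independent uniform point $z$. Let $E_j$ be the event $z_j\in S'_j$, and let $F_j$ be the event that $z_j$ has color $c_j$. Then $X'$ covers $z$ exactly when some $E_j$ occurs and none of $F_1,\dots,F_{j-1}$ occurs.

Reveal the variables depth by depth, with $r_j$ before $z_j$ and $c_j$. The set $S'_j$ is determined once $r_j$ is revealed, and $|S'_j|\le K_j$. At that point, $E_j$ has some probability $\alpha\le1/p_j$. The event $F_j$ has probability $1/p_j$ and is independent of $E_j$, because $c_j$ is uniform and independent of $z_j$.

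We claim that, given any history in which none of these events occurred before depth $j$, the point is covered with probability at most $(p_j+1)/(2p_j)$. For $j=\ell$ the bound is 1. For $j<\ell$, backward induction bounds the probability by

$$\alpha+(1-\alpha)\Big(1-\frac1{p_j}\Big)\frac{p_j}{2(p_j-1)}=\frac{1+\alpha}2\le\frac{p_j+1}{2p_j}.$$

Thus $\mathbb Ef(X')\le1/2+1/(2\ell)$. Substituting into (6) and averaging over a random sequence of solutions gives $\mathbb EM\ge\xi R^\ell$.

Finally, take $\ell=\lceil1/\varepsilon\rceil$ and $\xi=\varepsilon/2$, and let $R$ grow. Then $\mathbb EM/\Delta=\Omega(R)$. This is $\Omega(n^{1/(\ell-1)})$, and $1/(\ell-1)\ge\varepsilon$. ∎

The case $\ell=2$ shows that beating $3/4$ requires recourse linear in $n$ per unit change.

The lower bound also holds under the assumption $d_i\ge1$ of Do and Neumann (2021). Multiply every $K_j$ by a constant $K$, and keep inactive thresholds at 1. The inactive parts then add at most $k/K$ to the value, which is negligible for large $K$.

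## 5 Conclusions

We have determined how good a solution can stay when it adapts in proportion to changes in partition matroid thresholds. For monotone submodular objectives and any number of constraints, every ratio below $1/2$ is attainable with constant amortized recourse. Every ratio above $1/2$ requires polynomial recourse. Ratios below $1/2$ are also attainable with a number of evaluations proportional to the change.

The constant in Theorem 1 is exponential in $1/\varepsilon$, the cost bounds are amortized, and the two upper bounds come from different algorithms. It remains open whether one algorithm can combine the evaluation bound of Theorem 2 with worst-case recourse polynomial in $1/\varepsilon$. The ratio exactly $1/2$ and non-monotone objectives are also left open.
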